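\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\let\epsilon=\varepsilon
\newcommand{\dist}{{\sf dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand\norm[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Sub-exponential Approximation Scheme for $k$-Center\\ Clustering by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euclidean $k$-center and $k$-supplier have approximation schemes that are sub-exponential in $k$. Bandyapadhyay, Friggstad and Mousavi obtained a $(1+\epsilon)$-approximation in $\R^d$ in time roughly $O^*(2^{(1/\epsilon)^{O(d)}k^{1-1/d}\log k})$ by recursing on Voronoi separators.

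We give a short, self-contained proof of their theorem. We round the input to a grid, sort the points once, and run the textbook dynamic program for Set Cover. The same argument handles both problems in every dimension and needs no separator theorem. The algorithm is deterministic, and the factor $\log k$ disappears from the exponent.
\end{abstract}

\section{Introduction}

Given $n$ points in $\R^d$ and an integer $k$, the \emph{$k$-center} problem asks for $k$ balls of a common, smallest possible radius that together contain all the points. In the \emph{$k$-supplier} problem, the centers must come from a given finite set. Already in the plane, $k$-center has no polynomial-time approximation scheme unless $\mathsf{P}=\mathsf{NP}$ \cite{FG88}. One therefore allows time exponential in $k$, and $2^{O((k\log k)/\epsilon)}dn$ time suffices for a $(1+\epsilon)$-approximation \cite{BC03}.

In small dimensions the exponent can be made sublinear in $k$. Agarwal and Procopiuc \cite{AP02} approximate $k$-center in time $O(n\log k)+(k/\epsilon)^{O(k^{1-1/d})}$ for fixed $d$, by rounding to a grid and calling their exact algorithm. In outline, the planar version of that algorithm has three parts. A structural argument limits how many balls of an optimal cover can cross a line within a narrow strip. A sweep solves the problem in a strip by keeping track of these balls. A second dynamic program then joins strips, searching for boundaries that few balls of the unknown optimum cross.

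The main theorem of Bandyapadhyay, Friggstad and Mousavi \cite{BFM22} covers both $k$-center and $k$-supplier, with an explicit dependence on $d$. Their proof runs a binary search on the radius and filters the input for each radius. It then applies the Voronoi separator theorem of Bhattiprolu and Har-Peled \cite{BH16}, guesses the optimal centers near the separator and the number of centers on each side, and recurses. Recent work on a fair variant of $k$-center also recurses on separators \cite{KRS26}. This suggests the following question.

\begin{tcolorbox}
Can the sub-exponential bound be proved without a separator theorem, and without dividing the instance into pieces whose solutions must be joined?
\end{tcolorbox}

We show that it can. The usual recurrence for Set Cover tries every way to cover the first uncovered point. We prove that it has sub-exponentially many states once the points are suitably sorted.

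\begin{theorem}[Informal]\label{thm:informal}
There is an absolute constant $c$ such that, for all $d\ge1$ and $0<\epsilon\le1$, both $k$-center and $k$-supplier in $\R^d$ have deterministic $(1+\epsilon)$-approximations running in time $O^*(2^{(c/\epsilon)^d k^{1-1/d}})$. In the plane this is $O^*(2^{O(\sqrt k/\epsilon^2)})$.
\end{theorem}

Here $O^*$ hides factors polynomial in the input size. The formal versions are Theorems \ref{thm:supplier} and \ref{thm:center} in Section \ref{sec:kcenter}. They imply Theorem 1 of \cite{BFM22} and its formal versions, Theorems 6 and 10 there, including the additive terms. The hardness and non-uniform results of that paper are separate, and we do not treat them. Nor do we recover the dependence on $\epsilon$ in \cite{AP02}, which is better than that of \cite{BFM22}. Table \ref{table:1} compares the three proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
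\begin{tabular}{|l|l|p{7cm}|}
\hline
\textbf{Proof} & \textbf{Exponent} & \textbf{Ingredients after reducing the input}\\
\hline
\cite{AP02} & $O(k^{1-1/d}\log(k/\epsilon))$, $d$ fixed & Structure of optimal covers, a sweep within strips, a dynamic program across strips\\
\hline
\cite{BFM22} & $(1/\epsilon)^{O(d)}k^{1-1/d}\log k$ & Voronoi separator theorem, guessing centers and budgets, divide and conquer\\
\hline
Thm.~\ref{thm:informal} & $(c/\epsilon)^d k^{1-1/d}$ & One sort, the Set Cover recurrence\\
\hline
\end{tabular}
\caption{The earlier proofs and the present one.}
\label{table:1}
\end{table}

The individual ideas we use are classical. The estimate of the optimum follows Gonzalez \cite{Gon85} and Hochbaum and Shmoys \cite{HS86}, and solving a rounded instance exactly follows \cite{AP02}. Our order comes from the shifting technique of Baker \cite{Bak94} and of Hochbaum and Maass \cite{HM85}. Strips and sweeps were combined for covering in \cite{Gon91,AP02}; see also \cite{MS14} for packing. In graph terms, Lemma \ref{lem:order} bounds the pathwidth of a lattice graph, and for fixed parameters such a bound is known to follow from separator theorems (see \cite{MTTV97} and \cite[Theorem 1]{DW22}).

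What we contribute is the observation that a single explicit order is enough, provided the states record uncovered points rather than chosen balls. The order then depends on the input alone, and nothing has to be proved or guessed about how an optimal cover crosses a boundary. None of the cited results is needed in the proof below.

\section{$k$-center}\label{sec:kcenter}

We describe the algorithm for $k$-supplier, and then explain the small change needed for $k$-center.

\paragraph{$k$-supplier.} The input consists of finite sets $\cC,\cF\subseteq\R^d$ of \emph{clients} and \emph{facilities} and an integer $k\ge1$. A solution is a set $F\subseteq\cF$ of at most $k$ centers, and its cost is $\max_{p\in\cC}\dist(p,F)$. Let $\OPT$ be the minimum cost. We may assume $k\le\min(|\cC|,|\cF|)$, since further centers do not help.

\medskip
All hidden constants are absolute. We work on a real RAM and charge unit time for a basic operation on a point, such as computing a distance, rounding, or indexing an array by it. The bounds in \cite{BFM22} likewise charge unit time per distance. Charging per coordinate adds a factor $O(d)$.

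\begin{theorem}\label{thm:supplier}
For all $d\ge1$ and $0<\epsilon\le1$, $k$-supplier in $\R^d$ has a deterministic $(1+\epsilon)$-approximation with running time
\[
O\big(k\,(|\cC|+|\cF|)\big)+k^{O(1)}\cdot2^{(c/\epsilon)^d k^{1-1/d}},
\]
where $c$ is an absolute constant. In particular, the first term is $O(|\cC|\cdot|\cF|)$.
\end{theorem}

The idea is easiest to see in the plane with $\epsilon$ fixed. Rounding leaves $O(k)$ lattice points, to be covered by disks of radius $O(1)$. Cut the plane into vertical strips of width about $\sqrt k$, shifted so that only $O(\sqrt k)$ points in total lie near strip boundaries. Cover the points strip by strip, from bottom to top. A point that has been covered ahead of its turn is either near a strip boundary or just above the current point in the current strip. There are $O(\sqrt k)$ points of each kind, so only $2^{O(\sqrt k)}$ states can occur.

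\paragraph{Preliminary Step: Fixing the scale}
Choose a set $A$ of $k$ clients by starting with any client and repeatedly adding one farthest from those already chosen. Let
\[
\rho:=\max_{p\in\cC}\dist(p,A),\qquad \sigma:=\max_{a\in A}\dist(a,\cF),\qquad R:=\rho+\sigma.
\]
Opening a nearest facility for each $a\in A$ gives a solution of cost at most $R$. Clearly $\sigma\le\OPT$. Also $\rho\le2\,\OPT$: the points of $A$ and a client farthest from $A$ are $k+1$ points at pairwise distance at least $\rho$, and two of them share an optimal center. Hence $\OPT\le R\le3\,\OPT$.

If $R=0$, we are done. Otherwise put $t:=\lceil6/\epsilon\rceil$ and scale the input so that $R=t\sqrt d$. Then
\begin{equation}\label{eq:scale}
2\sqrt d=2R/t\le\epsilon\cdot\OPT.
\end{equation}
A facility within distance $\OPT$ of a client is within distance $\OPT+\rho\le 2R$ of $A$. We discard all facilities farther than $2R$ from $A$, which leaves $\OPT$ unchanged. This step takes $O(k(|\cC|+|\cF|))$ time.

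\paragraph{Step 1: Rounding to the lattice}
Let $\hat x$ be the result of rounding each coordinate of $x$ to a nearest integer, so $\norm{x-\hat x}\le\sqrt d/2$. Define
\[
P:=\{\hat x:x\in\cC\},\qquad Q:=\{\hat x:x\in\cF\},\qquad
G:=\{\hat a+z: a\in A,\ z\in\Z^d,\ \norm{z}_1\le3td\}.
\]

\begin{lemma}\label{lem:round}
We have $P,Q\subseteq G$ and $|G|\le N:=k(18t)^d$. An optimal solution of the $k$-supplier instance $(P,Q,k)$ has cost at most $2R$. Replacing each of its centers by a facility that rounds to it gives a $(1+\epsilon)$-approximation for $(\cC,\cF,k)$.
\end{lemma}

\begin{proof}
Every client or facility $x$ is within distance $2R$ of some $a\in A$, and then
\[
\norm{\hat x-\hat a}_1\le\sqrt d\,\norm{\hat x-\hat a}\le\sqrt d\,(2R+\sqrt d)\le3td.
\]
So $P,Q\subseteq G$. Choosing first the signs and then the absolute values of the coordinates of $z$, and using $t\ge6$, we get
\[
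|G|\le k\cdot2^d\binom{3td+d}{d}\le k\,\big(2e(3t+1)\big)^d\le N.
\]
Rounding changes each client--facility distance, and so the cost of each solution, by at most $\sqrt d$. Thus the rounded optimum is at most $\OPT+\sqrt d\le2R$. After the replacement, the cost in the original instance is at most $\OPT+2\sqrt d$, which is at most $(1+\epsilon)\OPT$ by \eqref{eq:scale}.
\end{proof}

To list $P$, give each $a\in A$ an array indexed by $\{-3td,\dots,3td\}^d$. Write each client $x$ into entry $\hat x-\hat a$ of the array of its nearest $a$, overwriting any earlier content. At most $N$ clients survive, and pairwise comparison removes the remaining repetitions. In the same way we list $Q$, with one original facility for each of its points. The time is $O(k(|\cC|+|\cF|)+k(7td)^d+N^2)$.

It remains to solve $(P,Q,k)$ exactly. Only balls of radius at most $2R$ matter, and their diameter is at most the integer $D:=4td$.

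\paragraph{Step 2: Sorting the clients}
Given a linear order $\prec$ on $P$, define the \emph{frontier} of $p\in P$ as
\[
\partial(p):=\{q\in P:\ q\succeq p,\text{ and }\norm{q-u}\le D\text{ for some }u\in P\text{ with }u\prec p\}.
\]

\begin{lemma}\label{lem:order}
In time $N^{O(1)}$ we can order $P$ so that every frontier has at most $w:=2dDN^{1-1/d}$ points.
\end{lemma}

\begin{proof}
Let $L:=\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$. For a shift $s\in\{0,\dots,L-1\}$, let
\[
W_s:=\{q\in P:\ (q_i+s)\bmod L<D\text{ for some }1\le i\le d-1\}.
\]
Each point lies in $W_s$ for at most $(d-1)D$ shifts. By trying all shifts we find one with $|W_s|\le(d-1)DN/L$. Define the \emph{strip} of a point $q$ to be
\[
\tau(q):=\Big(\Big\lfloor\frac{q_1+s}{L}\Big\rfloor,\dots,\Big\lfloor\frac{q_{d-1}+s}{L}\Big\rfloor\Big),
\]
and sort $P$ lexicographically by $(\tau(q),q_d)$, breaking ties arbitrarily.

Fix $p$ and let $q\in\partial(p)$. Then $u\prec p\preceq q$ for some $u$ with $\norm{q-u}\le D$. There are two cases.
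\begin{itemize}
\item If $\tau(u)\ne\tau(q)$, then $\tau(u)_i<\tau(q)_i$ for some $i$, since $u\prec q$. So a multiple of $L$ lies in the interval $(u_i+s,\,q_i+s]$, which has length at most $D$. Hence $q\in W_s$.
\item If $\tau(u)=\tau(q)$, then $p$ is in the same strip and $u_d\le p_d\le q_d\le u_d+D$. So $q$ is one of the $(D+1)L^{d-1}$ lattice points in the strip of $p$ whose last coordinate lies in $[p_d,\,p_d+D]$.
\end{itemize}
Therefore $|\partial(p)|\le(d-1)DN/L+(D+1)L^{d-1}\le2(d-1)DN^{1-1/d}+2DN^{1-1/d}=w$.
\end{proof}

\paragraph{Step 3: Covering the first uncovered client}
Fix a radius $r\le2R$. For $f\in Q$, let $S_f$ be the set of points of $P$ within distance $r$ of $f$. For $U\subseteq P$, let $g(U)$ be the least number of sets $S_f$ that cover $U$, or $\infty$ if there is no cover. Some set of any cover must contain the first point $\min U$ of $U$ in the order of Step 2. Thus
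\begin{equation}\label{eq:dp}
g(\emptyset)=0,\qquad g(U)=1+\min\{g(U\setminus S_f):\ f\in Q,\ \min U\in S_f\}\quad\text{for }U\neq\emptyset,
\end{equation}
where an empty minimum is $\infty$.

\begin{lemma}\label{lem:states}
Started at $U=P$, the recurrence \eqref{eq:dp} reaches at most $N\cdot2^w$ distinct nonempty sets.
\end{lemma}

\begin{proof}
Suppose it reaches $U\ne\emptyset$, and let $p=\min U$. Every set $S_f$ removed on the way to $U$ contained the first uncovered point at that time, and that point precedes $p$. As $S_f$ has diameter at most $D$, each of its points $q\succeq p$ belongs to $\partial(p)$. Hence
\[
U=\{q\in P:q\succeq p\}\setminus X\qquad\text{for some }X\subseteq\partial(p).
\]
There are at most $N$ choices for $p$ and, by Lemma \ref{lem:order}, at most $2^w$ for $X$.
\end{proof}

We evaluate \eqref{eq:dp} from $U=P$, storing each computed value in a binary trie indexed by the characteristic vector of $U$. Each set is then evaluated only once. This gives $g(P)$, and a smallest cover if one exists, in time $N^{O(1)}2^w$.

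\paragraph{Analysis}
The optimum of $(P,Q,k)$ is one of the at most $N^2$ distances between a point of $P$ and a point of $Q$, and it is at most $2R$. We run Step 3 for every such distance $r\le2R$ and take the least one with $g(P)\le k$. Its cover is an optimal solution of $(P,Q,k)$, which Lemma \ref{lem:round} turns into a $(1+\epsilon)$-approximation.

Apart from the term $O(k(|\cC|+|\cF|))$, the total time is $O(k(7td)^d)+N^{O(1)}2^w$. Since $d^2\le3^d$ and $t\le7/\epsilon$,
\[
td^2\ \le\ w\ =\ 8td^2(18t)^{d-1}k^{1-1/d}\ \le\ (378/\epsilon)^d\,k^{1-1/d}.
\]
Both $(7td)^d$ and $N/k=(18t)^d$ are $2^{O(td^2)}$. So this time is $k^{O(1)}2^{O(w)}$, which proves Theorem \ref{thm:supplier}.\qed

\subsection{From Given Facilities to Arbitrary Centers}

The $k$-center problem is the case $\cF=\R^d$, and the set $G$ already contains all the candidate centers we need.

\begin{theorem}\label{thm:center}
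For all $d\ge1$ and $0<\epsilon\le1$, $k$-center in $\R^d$ has a deterministic $(1+\epsilon)$-approximation with running time
\[
O(k\,|\cC|)+k^{O(1)}\cdot2^{(c/\epsilon)^dk^{1-1/d}},
\]
where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Run the same algorithm with $\sigma=0$ and $Q:=G$, listing $G$ by scanning the array indices of Step 1. There are no input facilities to process, so the running time is as stated. Every center that serves a client in an optimal solution is within distance $2R$ of $A$, so it rounds into $G$ as in Lemma \ref{lem:round}. Thus $(P,G,k)$ has optimum at most $\OPT+\sqrt d\le2R$, and the algorithm finds an optimal solution of it. On the original clients, the same centers have cost at most $\OPT+2\sqrt d\le(1+\epsilon)\OPT$.
\end{proof}

Finally, we compare with the bounds stated in \cite{BFM22}. These are $O(|\cC|\cdot|\cF|+T)$ for $k$-supplier and $O(|\cC|\cdot k\cdot(1/\epsilon)^{O(d)}+T)$ for $k$-center, where
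\[
T=2^{O((1/\epsilon)^{O(d)}k^{1-1/d}\log k+d\log d)}.
\]
For $\epsilon\le1/2$ we have $(c/\epsilon)^d=(1/\epsilon)^{O(d)}$. For larger $\epsilon$, the expression $(1/\epsilon)^{O(d)}$ is to be read as $2^{O(d)}$, as in the packing bounds of \cite{BFM22}, and we run the algorithm with $\epsilon=1/2$. So Theorems \ref{thm:supplier} and \ref{thm:center} give both bounds for $k\ge2$. For $k=1$, where $\log k$ vanishes, the bounds are met by trying every single center in $\cF$ or in $G$, respectively.

\end{document}
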